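# The Largest Step-Size of Unbiased Hessian-Free Proximal-Gradient Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The constant step-size theory of proximal-gradient stochastic variational inference needs unbiased gradients and a divergence that stays uniformly curved along the iterates. For Gaussian approximations these requirements conflict, because a Hessian-free gradient estimate can make the precision matrix indefinite. We determine the step-sizes for which both can hold. For a log-concave likelihood with curvature at most $L$ in dimension $d$, we give an exactly unbiased estimator that uses three gradients per iteration. For step-sizes up to $1/(100dL)$, it keeps the precision in a fixed compact set on every sample path, and the unmodified method converges globally up to an error proportional to the step-size. We prove that the order $1/(dL)$ is optimal for every fixed number of gradients, even for adaptive estimators with memory and a small bias. With $M$ function values in place of gradients, where $\log d\lesssim M\lesssim d$, the threshold for small bias is of order $M/(d^2L)$.

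## 1 Introduction

Khan et al. [1] introduced proximal-gradient stochastic variational inference (PG-SVI) and analyzed it under non-decreasing step-sizes. Their theorem assumes an unbiased gradient (A1), a bounded variance (A2), and a curvature constant $\alpha>0$ for the divergence along the iterates (A4). For latent-Gaussian models, they obtain $\alpha$ from the prior covariance. This is justified for exact gradients, since a log-concave likelihood can only add precision. A sampled gradient can also remove precision, and then the proximal subproblem may have no solution. We ask: *for which step-sizes can A1, A2 and A4 hold together without access to the Hessian?*

Existing work avoids the conflict in two ways. The first is to make every curvature estimate positive semidefinite, which is the sufficient condition of Wu and Gardner [3]. The global guarantees of Lai and Chen [4], which are the closest to ours, achieve this by sampling full Hessians. The second is to change the update, using a Gauss-Newton approximation [5], a second-order correction [6], or a projection [7, 8]. In general, the changed precision update no longer equals the exact one in expectation. Query lower bounds for Gaussian variational inference are also known [9], but they concern the final accuracy rather than the validity of the updates.

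In this paper, we show that neither full Hessians nor a changed update are needed. Our individual estimates can be indefinite, but we choose each one using the current precision, so that their running average cannot become indefinite. We also prove matching lower bounds. The resulting thresholds are as follows.

| Information per iteration | Largest step-size | Bias below the threshold |
|---|---|---|
| One Hessian (known) | unrestricted | zero |
| A fixed number $M\ge3$ of gradients | $\Theta(1/(dL))$ | zero |
| $M$ values, $30\log d\le M\le cd$ | $\Theta(M/(d^2L))$ | at most $2d^2Le^{-M/10}$ |

Above either threshold, every method that always returns a Gaussian has a bias of order $L$, unless its variance is superpolynomial in $d$.

**Background and notation:** After whitening, the prior is $\mathcal N(0,I)$ on $\mathbb R^d$. The negative log-likelihood $\ell$ is $C^2$, with $0\preceq\nabla^2\ell\preceq LI$ and $L\ge1$. For $q=\mathcal N(m,V)$, we write $\lambda=(m,V)$ and $\Lambda=V^{-1}$. The negative lower bound is

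$$-\underline{\mathcal L}(\lambda)=\mathbb E_q[\ell]+\mathbb D_{KL}(q\,\|\,\mathcal N(0,I))=:f(\lambda)+h(\lambda),$$

and $\underline{\mathcal L}^*$ is the maximum of $\underline{\mathcal L}$. At the iterate $q_k$, the gradient of $f$ is $(\mathbb E_{q_k}\nabla\ell,\ H_k/2)$, where $H_k=\mathbb E_{q_k}\nabla^2\ell$. For matrices, $\|\cdot\|$ is the operator norm and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

## 2 Unbiased Hessian-Free Proximal-Gradient Inference

**The subproblem:** We start at the prior. Given estimates $\hat g_k$ and $\hat H_k=\hat H_k^T$, PG-SVI minimizes

$$m^T\hat g_k+\tfrac12\langle V,\hat H_k\rangle+h(\lambda)+\beta_k^{-1}\mathbb D_{KL}(q\,\|\,q_k)$$

over all Gaussians. With $\rho_k=\beta_k/(1+\beta_k)$, the solution is

$$\Lambda_{k+1}=(1-\rho_k)\Lambda_k+\rho_k(I+\hat H_k),\qquad m_{k+1}=m_k-\beta_k(\Lambda_k+\beta_kI)^{-1}(m_k+\hat g_k),\tag{1}$$

provided that $\Lambda_{k+1}\succ0$. Otherwise the subproblem is unbounded below. We call an estimator *valid* if, almost surely, $\Lambda_k\succ0$ for all $k$.

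**Stochastic approximation:** The reparameterization estimator [2] is not valid for any step-size or batch size when $d\ge2$. For $\ell=Lz_1^2/2$, its first estimate is a batch average of the symmetric part of $\nabla\ell(z)z^T$. Given the sampled values of $z_1$, the diagonal is fixed and the $(1,2)$ entry is a nondegenerate Gaussian. Hence $\Lambda_1$ is indefinite with positive probability.

For a general estimator, we define the *bias* and the *noise* as

$$\sup_k\big(\mathbb E\|B_k\|^2\big)^{1/2}\quad\text{and}\quad\sup_k\big(\mathbb E\|\hat H_k-H_k\|_F^2\big)^{1/2},\qquad B_k:=\mathbb E[\hat H_k\mid\text{past}]-H_k.$$

**Our algorithm:** We estimate one column of $H_k$ in the eigenbasis of $\Lambda_k$. We favour columns whose eigenvalues are close to a pole of

$$\phi(x)=\frac1{x-\frac12}+\frac1{L+\frac32-x}.$$

This barrier comes from Batson, Spielman and Srivastava [10]. Steering a running average by feedback is in the spirit of Blackwell's approachability [11].

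1. Write $\Lambda_k=\sum_i\gamma_ie_ie_i^T$ with orthonormal $e_i$. Set $h_i=0$ if $\gamma_i\le1+L/2$, and $h_i=L$ otherwise.
2. Set $\mu_i=(1-\rho_k)\gamma_i+\rho_k(1+h_i)$ and $r_i=\phi(\mu_i)$. Relabel so that $r_1\ge\dots\ge r_d$. Draw an index $j$ with probability $p_j\propto r_j+4$.
3. Independently draw $z\sim q_k$ and $\zeta\sim\chi_3$. With $z^\circ=z-e_je_j^T(z-m_k)$ and $\tau=\zeta/\sqrt{\gamma_j}$, compute
$$\hat g_k=\nabla\ell(z),\qquad y=\frac{\nabla\ell(z^\circ+\tau e_j)-\nabla\ell(z^\circ-\tau e_j)}{2\tau}.$$
4. With $y_i=e_i^Ty$, return
$$\hat H_k=\sum_ih_ie_ie_i^T+\frac1{p_j}\Big[(y_j-h_j)e_je_j^T+\sum_{i>j}y_i(e_ie_j^T+e_je_i^T)\Big].\tag{2}$$

**Convergence:** Exact gradients give $I\preceq\Lambda_k\preceq(L+1)I$. Our estimator loses only $1/2$ on each side. All proofs are in the appendices.

**Theorem 1. (Three gradients suffice)** *If $\beta_k\le1/(100dL)$ for all $k$, then on every sample path*

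$$\tfrac12I\prec\Lambda_k\prec(L+\tfrac32)I\qquad\text{for all }k.\tag{3}$$

*The gradient estimate $(\hat g_k,\hat H_k/2)$ is conditionally unbiased (A1) and has variance at most $3d^2L^2$ (A2). Moreover, A4 holds with $\alpha=1/8$:*

$$\langle\lambda_{k+1}-\lambda_k,\ \nabla_1\mathbb D_{KL}(\lambda_{k+1}\|\lambda_k)\rangle\ge\tfrac18\big(\|m_{k+1}-m_k\|^2+\|V_{k+1}-V_k\|_F^2\big).$$

**Corollary 1. (Global convergence under a constant step-size)** *Let $\beta_k=\beta\le1/(100dL)$ and $\kappa=1+L$. Then*

$$\mathbb E[\underline{\mathcal L}^*-\underline{\mathcal L}(\lambda_k)]\le\Big(1-\frac{2\beta}{5\kappa}\Big)^k[\underline{\mathcal L}^*-\underline{\mathcal L}(\lambda_0)]+85\beta\kappa^2d^2L^2 .$$

To our knowledge, this is the first global guarantee for the unmodified full-covariance update (1) that needs only gradients of a general smooth convex $\ell$. We do not claim a better total complexity than Euclidean methods.

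**Function values only:** Suppose that we can evaluate only $\ell$, at $M$ points per iteration, and that a modulus of continuity of $\nabla^2\ell$ is known. We then replace Step 3 by a random projection of the column, described in Appendix A.

**Theorem 2. (Function values)** *Let $50\le M\le d$ and $\beta_k\le M/(2000d^2L)$. There is an estimator using $M$ values per iteration that satisfies (3) on every sample path. Its bias is at most $2d^2Le^{-M/10}$, and its noise is at most $L$ times a polynomial in $d$.*

**Limits on the step-size:** We now allow any estimator. It may be randomized and nonlinear, choose its queries adaptively, and remember all earlier answers.

**Theorem 3. (Both step-sizes are optimal)** *Let $\beta_0\le\beta_1\le\cdots$. Suppose that, on every quadratic $\ell(z)=\frac12z^THz$ with $0\preceq H\preceq LI$, an estimator is valid, has bias at most $\varepsilon L$, and has noise at most $Le^{\sqrt d}$.*

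*(a) For each $M$ there are $\varepsilon,C,d_0>0$ such that, if $d\ge d_0$ and the estimator evaluates $\ell$ and $\nabla\ell$ at no more than $M$ points per iteration, then $\beta_0\le C/(dL)$.*

*(b) There are absolute constants $\varepsilon,c,C,d_0>0$ such that, if $d\ge d_0$ and the estimator evaluates only $\ell$, at no more than $M\le cd$ points per iteration, then $\beta_0\le CM/(d^2L)$.*

**Existing methods as special cases:** Any rule that produces precisions $\Lambda_k\succ0$ has the form (1), with $\hat H_k=\Lambda_k-I+(\Lambda_{k+1}-\Lambda_k)/\rho_k$. Theorem 3 therefore covers clipping, projections, retractions and Gauss-Newton approximations built from the same queries. Above the threshold, none of them can follow the exact update in expectation with polynomial noise.

**Scope of the results:** Theorem 3 bounds the start of a non-decreasing sequence, and hence every constant step-size. It does not exclude larger steps later in the run. It also treats $\ell$ as a black box. If $\ell$ is a known sum of one-dimensional terms, as in the experiments of [1], a secant for each term already gives a nonnegative estimate. We have not determined the dependence on $M$ in part (a), and we have not optimized the constants.

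## References

[1] M. E. Khan, R. Babanezhad, W. Lin, M. Schmidt, and M. Sugiyama. Convergence of proximal-gradient stochastic variational inference under non-decreasing step-size sequence. 2015. Extended version: arXiv:1511.00146.

[2] M. Titsias and M. Lázaro-Gredilla. Doubly stochastic variational Bayes for non-conjugate inference. *ICML*, 2014.

[3] K. Wu and J. R. Gardner. Understanding stochastic natural gradient variational inference. arXiv:2406.01870, 2024.

[4] Z. Lai and Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

[5] M. E. Khan, D. Nielsen, V. Tangkaratt, W. Lin, Y. Gal, and A. Srivastava. Fast and scalable Bayesian deep learning by weight-perturbation in Adam. *ICML*, 2018.

[6] W. Lin, M. Schmidt, and M. E. Khan. Handling the positive-definite constraint in the Bayesian learning rule. *ICML*, 2020.

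[7] F. Sun, I. Fatkhullin, and N. He. Natural gradient VI: Guarantees for non-conjugate models. *NeurIPS*, 2025.

[8] T. Guilmeau, H. Hendrikx, and F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683, 2026.

[9] J. R. Park, U. Jang, and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

[10] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

[11] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

[14] J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.

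[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 2024.

## A Proofs of Theorems 1 and 2

Call $\Lambda$ *safe* if it satisfies (3) and $\operatorname{tr}\phi(\Lambda)\le6d$. Since $\phi(1)=\phi(1+L)\le3$, the matrix $\Lambda_0=I$ is safe.

**Lemma 1.** *Let $\Lambda_k$ be safe, $\Gamma\ge1$, and $\rho=\rho_k\le1/(100\Gamma dL)$. Then $1/p_j\le2.5d$ for all $j$. Moreover, (1) and (2) give a safe $\Lambda_{k+1}$ for every index $j$ and every $y$ with*

$$0\le y_j\le L,\qquad\sum_{i>j}y_i^2\le\Gamma y_j(L-y_j).\tag{4}$$

*Proof.* Work in the basis $e_i$. By convexity of $\phi$,

$$\sum_ir_i\le(1-\rho)6d+3\rho d=6d-3\rho d.\tag{5}$$

Hence $p_j\ge(r_j+4)/(10d)\ge1/(2.5d)$. So $t=\rho/p_j$ satisfies $t\le2.5\rho d$ and $\Gamma Ltr_j\le0.1$. We have

$$\Lambda_{k+1}=\operatorname{diag}(\mu)+E,\qquad E=ae_je_j^T+be_j^T+e_jb^T,$$

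where $a=t(y_j-h_j)$ and $b=t\sum_{i>j}y_ie_i$.

If $h_j=L$, apply the reflection $\Lambda\mapsto(L+2)I-\Lambda$, which preserves safety and changes the signs of $a$ and $b$. In either case we may then assume that $\mu_j\le1+L/2$, $0\le a\le tL$, and $\|b\|^2\le\Gamma Lta$. In particular,

$$r_ja\le0.1,\qquad r_j\|b\|^2\le0.1a.$$

Put $u_i=(\mu_i-\frac12)^{-1}$ and $w_i=(L+\frac32-\mu_i)^{-1}$. Then $w_j\le2/(L+1)\le u_j$. For $i>j$, the ordering gives $u_i,w_i\le r_j\le2u_j$.

Let $D=1+u_j(a-\sum_iu_ib_i^2)$. By the Schur complement formula, $\operatorname{diag}(1/u)+E$ is positive definite if $D>0$, and then

$$\operatorname{tr}(\operatorname{diag}(1/u)+E)^{-1}-\sum_iu_i=-\frac{u_j}D\Big[u_ja-\sum_{i>j}u_i(u_i+u_j)b_i^2\Big].\tag{6}$$

Here $1\le D\le1.1$, and the bracket is at least $0.7u_ja$. So the lower bound in (3) holds, and the lower barrier changes by at most $-0.6u_j^2a$.

For the upper barrier, apply (6) to $w$ and $-E$. The denominator is $1-w_j(a+\sum_iw_ib_i^2)\ge0.89$, so the upper bound in (3) holds. This barrier changes by at most

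$$\frac{w_j}{0.89}\Big[w_ja+\sum_{i>j}w_i(w_i+w_j)b_i^2\Big]\le\frac{w_j^2a+0.3u_j^2a}{0.89}.$$

The two changes add up to at most

$$\frac{w_j^2a}{0.89}\le\frac{4L}{(L+1)^2}\cdot\frac{2.5\rho d}{0.89}<3\rho d.$$

Together with (5), this gives $\operatorname{tr}\phi(\Lambda_{k+1})\le6d$. ∎

**Proof of Theorem 1:** Co-coercivity of $\nabla\ell$ [12, Theorem 2.1.5] gives $\|y\|^2\le Ly_j$. This implies (4) with $\Gamma=1$, so Lemma 1 proves (3) by induction.

Let $\upsilon$ be uniform on $[-1,1]$. Then $y=\mathbb E_\upsilon[\nabla^2\ell(z^\circ+\tau\upsilon e_j)]e_j$. The product $\zeta\upsilon$ has the law of one coordinate of a standard Gaussian in $\mathbb R^3$. Since $e_j$ is an eigenvector of $\Lambda_k$, it follows that $z^\circ+\tau\upsilon e_j\sim q_k$. Thus $\mathbb E[y\mid j]=H_ke_j$, and averaging (2) over $j$ gives $H_k$. The estimate $\hat g_k$ is clearly unbiased.

The bracket in (2) has squared Frobenius norm at most $(y_j-h_j)^2+2y_j(L-y_j)\le L^2$. Therefore, conditionally on the past,

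$$\mathbb E\|\hat H_k-H_k\|_F^2\le L^2\sum_jp_j^{-1}\le2.5d^2L^2,\qquad\operatorname{Var}\hat g_k\le L^2\operatorname{tr}V_k\le2dL^2.\tag{7}$$

This proves A2. Finally, with $\delta=m_{k+1}-m_k$ and $\Delta=V_{k+1}-V_k$, the left side of A4 equals $\delta^T\Lambda_k\delta+\frac12\operatorname{tr}(\Lambda_k\Delta\Lambda_{k+1}\Delta)$. By (3), this is at least $\frac12\|\delta\|^2+\frac18\|\Delta\|_F^2$. ∎

**Proof of Theorem 2:** Let $n=\lceil M/5\rceil$ and $\Gamma=20d/M$. Draw $z\sim q_k$, and write $v=\nabla^2\ell(z)e_j$. Draw the projector $\Pi$ onto a uniformly random $n$-dimensional subspace of $e_j^\perp$. A mixed second difference of four values gives $u^Tv$, for any unit vector $u$, to any prescribed accuracy. So $4(n+1)$ values give $v_j$ and $\Pi v$. Two more give the unbiased estimate $\hat g_k=\Lambda_k(z-m_k)(\ell(z)-\ell(m_k))$. The total is at most $M$.

Let $y_j$ be the measured $v_j$, clipped to $[0,L]$. Let the rest of $y$ be the measured $\frac{d-1}n\Pi v$, projected onto the ball of squared radius $\Gamma y_j(L-y_j)$. Then (4) holds, so Lemma 1 gives (3), and (2) gives the bound on the noise.

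Suppose first that the measurements are exact. Before the projection onto the ball, $y$ has mean $H_ke_j$. The component $v_\perp$ of $v$ in $e_j^\perp$ satisfies $\|v_\perp\|^2\le v_j(L-v_j)$. So the projection acts only if $\|\Pi v\|^2>4n\|v_\perp\|^2/(d-1)$. By [13, Lemma 2.2], this has probability at most $e^{-n(3-\log4)/2}\le e^{-M/10}$. The projection moves $y$ by at most $dL$. Summing over $j$, the bias is at most $\sqrt2\,d^2Le^{-M/10}$. Since $y$ is uniformly continuous in the measurements, small enough differences keep the bias below $2d^2Le^{-M/10}$. ∎

## B Proof of Corollary 1

As in [4], we combine covariance bounds with gradient domination. We drop the index $k$. Let $U(z)=\|z\|^2/2+\ell(z)$, $C=V^{1/2}$, and $\xi\sim\mathcal N(0,I)$. Up to a constant, $-\underline{\mathcal L}$ equals $F=\mathbb E\,U(m+C\xi)-\log\det C$. Define

$$G=\mathbb E_q\nabla U,\quad S=C(I+H)C,\quad P=(\Lambda+\beta I)^{-1},\quad X=\rho C(I+\hat H-\Lambda)C.$$

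By (3), $0\preceq S\preceq2\kappa I$ and $I/(2\kappa)\preceq P\preceq2I$. By (2), $\|X\|\le2\rho(L/2+2.5dL)\le1/2$.

The function $F$ is 1-strongly convex in $(m,C)$ over symmetric $C\succ0$ (see [14]). Its gradient consists of $G$ and the symmetric part of $C^{-1}(S-I)$. Hence

$$F-F^*\le\tfrac12\|G\|^2+\tfrac12\|C^{-1}(S-I)\|_F^2\le\kappa\big(G^TPG+\|S-I\|_F^2\big).\tag{8}$$

The next mean is $m+\delta$ with $\delta=-\beta P(m+\hat g)$. The next covariance has the factor $C(I+N)$, where $N=(I+X)^{-1/2}-I$. Since $\|X\|\le1/2$, we have $N\preceq-X/2+X^2$ and $N^2\preceq X^2$. We use the $\kappa$-smoothness of $U$, Stein's identity, and $\log\det(I+X)\le\operatorname{tr}X$ to bound the next value $F'$:

$$\begin{aligned}F'-F&\le G^T\delta+\operatorname{tr}(SN)+\tfrac\kappa2\big(\|\delta\|^2+\|CN\|_F^2\big)+\tfrac12\operatorname{tr}X\\&\le G^T\delta+\tfrac\kappa2\|\delta\|^2-\tfrac12\langle S-I,X\rangle+3\kappa\|X\|_F^2.\end{aligned}$$

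Condition on the past. We have $\mathbb E\delta=-\beta PG$ and $\mathbb EX=\rho(S-I)$. By (7), their variances are at most $8\beta^2dL^2$ and $10\rho^2d^2L^2$. Since $\kappa\beta\le0.02$,

$$\mathbb EF'-F\le-0.98\beta\,G^TPG-0.44\rho\|S-I\|_F^2+34\kappa\beta^2d^2L^2.$$

Now use $0.44\rho\ge0.4\beta$ and (8), and sum the resulting geometric series. ∎

## C Proof of Theorem 3(a)

We show that a valid estimator with small bias must drain the precision in the directions it has not yet explored. Constants in this appendix depend only on $M$.

**Signed weights:** Let $n=2M+1$, and let $t_r=r/(2M)$ for $r=0,\dots,2M$. Let $l_r$ be the Lagrange polynomials of these nodes. Put $c_r=\frac12l_r(-25)+\frac1{2n}$, $A=\sum_r|c_r|$, and $\varepsilon=1/A$. Interpolation is exact up to degree $2M$, so

$$\sum_rc_r=1,\qquad\sum_rc_rt_r\le-12,\qquad\sum_rc_rp(t_r)^2\ge\frac1{2n}\sum_rp(t_r)^2\quad(\deg p\le M).\tag{9}$$

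Set $\nu_0=\lfloor d/n\rfloor$, $\eta=4MA/\nu_0$, and $T=\lfloor1/(2\eta)\rfloor$. For $k\le T$, we have $\nu_k:=\nu_0-kM\ge\nu_0/2$.

**A random likelihood:** Fix a subspace $U_0$ of dimension $n\nu_0$. Let $H$ vanish on $U_0^\perp$. On $U_0$, let $H$ have the eigenvalues $Lt_r$, each with multiplicity $\nu_0$, and uniformly random eigenspaces.

We construct increasing $\sigma$-fields $\mathcal G_k$. Each contains the history before iteration $k$, an $H$-invariant subspace $U_k$, and the restriction of $H$ to $U_k^\perp$. Given $\mathcal G_k$, the restriction to $U_k$ will have multiplicities $\nu_k$ and uniformly random eigenspaces.

We use one standard fact. If the law of $H$ is invariant under a compact group and we observe an equivariant statistic, then the conditional law is invariant under the stabilizer of the observed value. Indeed, conjugating $H$ by a Haar element of this stabilizer preserves its orbit, the statistic, and the invariance of its law. It therefore preserves the joint law.

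**One iteration:** Let $P_r$ be the eigenprojectors of $H$ within $U_k$, and define

$$Y=\nu_k^{-1}\sum_rc_rP_r,\qquad a_k=\mathbb E\,\frac{\langle\Pi_{U_k},\Lambda_k\rangle}{\dim U_k},$$

where $\Pi$ denotes orthogonal projection. Then $a_0=1$, and validity gives $a_k\ge0$. The matrix $Y$ has trace 1, trace norm $A$, and conditional mean $\Pi_{U_k}/\dim U_k$ given $\mathcal G_k$. By (1), (9) and the bias bound,

$$\mathbb E\langle Y,\Lambda_{k+1}\rangle\le(1-\rho_k)a_k+\rho_k(1-12L+L)\le(1-\rho_k)a_k-10\rho_kL.\tag{10}$$

We next show that $Y$ is almost always positive on the directions that this iteration explores. The argument adapts the reduction to block Krylov methods in [15].

A query at $x$ reveals $Hx$, which also determines $\ell(x)$. Since $H$ is known on $U_k^\perp$, we may assume that there are exactly $M$ queries $x_1,\dots,x_M$, all in $U_k$. Let $W_0=\{0\}$. Choose a unit vector $u_j\in U_k\cap W_{j-1}^\perp$ with $x_j\in W_{j-1}+\mathbb Ru_j$, and set $W_j=W_{j-1}+\operatorname{span}(u_j,Hx_j)$. By the fact above, the law of $H$ after query $j$ is invariant under the orthogonal group of $U_k\cap W_j^\perp$.

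Using auxiliary randomness, let $g_j=g_j'+\zeta_ju_j$. Here $g_j'$ is standard Gaussian on $W_{j-1}$, and $\zeta_j$ is a chi variable with $\dim(U_k\cap W_{j-1}^\perp)$ degrees of freedom. Then $g_j\in W_j$. By induction on $j$,

$$W:=W_M\subseteq\Big\{\sum_{i=1}^Mp_i(H/L)g_i:\ \deg p_i\le M\Big\}.\tag{11}$$

Consider the Gram matrices $(g_i^TP_rg_{i'})_{i,i'\le j}$. They do not change if we apply the same orthogonal map of $U_k\cap W_{j-1}^\perp$ to $H$ and $u_j$. So they have the same law as if $u_j$ were uniform and independent of $H$, that is, as if $g_j$ were a fresh standard Gaussian on $U_k$. By induction, each final $M\times M$ Gram matrix $K_r$ is Wishart with $\nu_k$ degrees of freedom.

In particular, each $K_r$ is almost surely nonsingular. Outside an event $\mathcal B$ of probability $O(e^{-cd})$, we also have $\|K_r/\nu_k-I\|\le1/(2nA)$ for all $r$. Take $v\in W$, represent it as in (11), and let $\pi_r=(p_i(t_r))_{i\le M}$. Outside $\mathcal B$, (9) gives

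$$v^TYv=\sum_rc_r\frac{\pi_r^TK_r\pi_r}{\nu_k}\ge\sum_r\Big(c_r-\frac1{2n}\Big)\|\pi_r\|^2\ge0.$$

Thus $Y_W:=\Pi_WY\Pi_W\succeq0$ outside $\mathcal B$. Its trace norm is always at most $2MA/\nu_k\le\eta$.

**The unexplored directions:** Let $\mathcal T$ consist of $\mathcal G_k$ and all randomness and answers of this iteration, including the $g_j$. To form $\mathcal G_{k+1}$, we also reveal all the vectors $P_rg_i$. Their span is $H$-invariant, contains $W$, and has $M$ dimensions in each eigenspace. Let $U_{k+1}$ be its orthogonal complement in $U_k$. The fact above gives the required conditional law on $U_{k+1}$.

Let $Q$ be the projector onto $U_k\cap W^\perp$, divided by its rank. Given $\mathcal T$, invariance under the orthogonal group of that space yields

$$\mathbb E\Big[\frac{\Pi_{U_{k+1}}}{\dim U_{k+1}}\,\Big|\,\mathcal T\Big]=Q,\qquad\mathbb E[Y\mid\mathcal T]=\mathbb E[Y_W+(1-\operatorname{tr}Y_W)Q\mid\mathcal T].$$

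Since $\Lambda_{k+1}$ is $\mathcal T$-measurable and positive definite,

$$\mathbb E\langle Y,\Lambda_{k+1}\rangle\ge(1-\eta)a_{k+1}-\eta\,\mathbb E[\|\Lambda_{k+1}\|1_{\mathcal B}].\tag{12}$$

**Summing:** Let $R=1-\prod_{k<T}(1-\rho_k)$. For $k<T$, (1) gives $(\mathbb E\|\Lambda_{k+1}\|^2)^{1/2}\le1+RL(1+e^{\sqrt d})$. By Cauchy–Schwarz, $\mathbb E[\|\Lambda_{k+1}\|1_{\mathcal B}]\le1+RL$ for large $d$. Combining (10) and (12),

$$(1-\eta)a_{k+1}\le(1-\rho_k)a_k-10\rho_kL+\eta(1+RL).$$

We unroll this using $\eta T\le1/2$ and $1\le(1-\eta)^{-i}\le2$ for $i\le T$:

$$0\le a_T\le2-10RL+(1+RL).$$

Hence $R\le1/(3L)$. Since the step-sizes are non-decreasing, $R\ge\beta_0T/(1+\beta_0T)$. Therefore $\beta_0\le1/(2LT)\le C/(dL)$. ∎

## D Proof of Theorem 3(b)

Here a small bias forces large fluctuations, which drive the concave potential $\log\det(I+\Lambda_k)$ below zero. Set $\varepsilon=2^{-10}$, $\theta=2^{-13}/10$, and $c=\theta^2/4$. Suppose, for a contradiction, that

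$$\rho_0\ge M/(4\theta^2d^2L).\tag{13}$$

Let $T$ be the least integer with $\sum_{k<T}\rho_k\ge1/L$. Then $TM\le M+4\theta^2d^2\le d^2/16$. Below, $k<T$, and all $o(\cdot)$ terms are uniform as $d\to\infty$.

**A random likelihood:** Let $H=\frac L2I+sG$, where $s=L/(8\sqrt d)$ and $G$ is standard Gaussian in the Euclidean space of symmetric matrices. The event $\Omega=\{0\preceq H\preceq LI\}=\{\|G\|\le4\sqrt d\}$ fails with probability at most $2e^{-3d}$. This follows from $\mathbb E\lambda_{\max}(G)\le\sqrt{2d}$ and Gaussian concentration. We use the hypotheses on the estimator only on $\Omega$, and extend it arbitrarily to any history on which it is undefined.

A value of $\ell$ is a linear measurement of $H$. After Gram–Schmidt and padding, each iteration reveals the coordinates of $G$ along $M$ new, adaptively chosen, orthonormal directions. Let $\bar H_k$ be the conditional mean of $H$ before iteration $k$, and let $Z_k=H-\bar H_k$. Given that history, $Z_k/s$ is standard Gaussian on a subspace of codimension $kM$. Also, $\|\bar H_{k+1}-\bar H_k\|_F=s\chi$, where $\chi$ is a chi variable with $M$ degrees of freedom.

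**The update must fluctuate:** Let $P$ be the spectral projector of $\Lambda_k$ for $[0,15]$. By (1) and the choice of $T$, we have $\mathbb E[1_\Omega\operatorname{tr}\Lambda_k]\le3d$. By Markov's inequality, $P$ has rank at least $d/2$ with probability at least $1/2$. In that case, the symmetric matrices supported on its range form a space of dimension at least $d^2/8$. Hence

$$\mathbb E\|PZ_kP\|_F^2\ge\tfrac12s^2(d^2/8-kM)\ge2^{-11}L^2d.\tag{14}$$

Let $N=P(I-\Lambda_k+\hat H_k)P$. For large $d$, $(\mathbb E[1_\Omega\|N\|_F^2])^{1/2}\le2Le^{\sqrt d}$. Let $N'=N$ if $\|N\|_F\le Le^{9\sqrt d}$ and $\chi\le\theta\sqrt d$, and let $N'=0$ otherwise. Since $M\le\theta^2d/4$,

$$\Pr(\Omega,\ N'\ne N)\le4e^{-16\sqrt d}+e^{-\theta^2d/8}.$$

We now have

$$\begin{aligned}\mathbb E[1_\Omega\langle\bar H_{k+1}-\bar H_k,N'\rangle]&=\mathbb E[1_\Omega\langle Z_k,N'\rangle]+o(L^2)\\&=\mathbb E[1_\Omega\langle Z_k,N\rangle]+o(L^2)\\&=\mathbb E[1_\Omega\langle Z_k,P(I-\Lambda_k+H+B_k)P\rangle]+o(L^2)\\&\ge\mathbb E\|PZ_kP\|_F^2-\varepsilon L^2d/8+o(L^2).\end{aligned}$$

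The four lines are justified as follows.

1. We have $\mathbb E\langle Z_{k+1},N'\rangle=0$, and the bound on $N'$ makes the contribution of $\Omega^c$ negligible.
2. Apply Hölder's inequality with exponents $(4,2,4)$ to $\|Z_k\|_F$, $1_\Omega\|N\|_F$, and the indicator of $\Omega\cap\{N'\ne N\}$.
3. Condition on $H$ and the past.
4. Bound the bias term by Cauchy–Schwarz, using $\mathbb E\|Z_k\|_F^2\le s^2d^2$. In the other term, remove $1_\Omega$ at negligible cost and use that $Z_k$ is conditionally centred.

By (14), the last line is at least $2^{-12}L^2d$ for large $d$.

On $\Omega$, define $X=(I+\Lambda_k)^{-1/2}(\Lambda_{k+1}-\Lambda_k)(I+\Lambda_k)^{-1/2}$. Then $X\succ-I$ and $\rho_k\|N\|_F\le16\|X\|_F$. Put $t=\chi1_{\{\chi\le\theta\sqrt d\}}/(2\theta\sqrt d)$, so that $0\le t\le1/2$. The bound just proved and (13) give

$$\mathbb E[1_\Omega\,t\|X\|_F]\ge\frac{2^{-12}\rho_kL^2d}{32s\theta\sqrt d}=5\rho_kLd,\qquad\mathbb Et^2\le\frac M{4\theta^2d}\le\rho_kLd.\tag{15}$$

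**The potential must decrease:** Let $\omega(x)=x-\log(1+x)$. We use the self-concordance inequality $\log\det(I+X)\le\operatorname{tr}X-\omega(\|X\|_F)$ (see [12]). It holds because $\omega(x)\ge\omega(|x|)$, and because $x\mapsto\omega(\sqrt x)$ is concave and hence subadditive. For $x\ge0$ and $0\le t\le1/2$, we also have $\omega(x)\ge tx+t+\log(1-t)\ge tx-t^2$.

By (1) and the bias bound, $\mathbb E[1_\Omega\operatorname{tr}X]\le3\rho_kLd$. With $\Psi_k=\log\det(I+\Lambda_k)$, (15) therefore gives

$$\mathbb E[1_\Omega(\Psi_{k+1}-\Psi_k)]\le(3-5+1)\rho_kLd=-\rho_kLd.$$

Summing over $k<T$ gives $\mathbb E[1_\Omega\Psi_T]\le d\log2-d<0$. But validity implies $\Psi_T>0$ on $\Omega$, so (13) is false. Its right side is less than $1/2$, so $\beta_0\le2\rho_0\le M/(2\theta^2d^2L)$. ∎
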